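# Shallow Feedforward Networks for Probabilistic Finite Automata: Optimal Depth and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic finite automaton (PFA) can be unrolled into a feedforward network with one layer per input symbol. We determine, for every fixed PFA, how much of this depth is necessary. To each finite simple group $G$ we attach a *coherence length* $N_G(L)$: the number of multiplications in $G$ that the automaton can perform reliably on strings of length $L$. We prove that approximating the acceptance probability is equivalent, under constant-depth reductions and a polynomial change of $L$, to multiplying $N_G(L)$ elements of each $G$. No assumption is made on the transition probabilities. This gives unconditional upper and lower bounds on the depth of polynomial-size Boolean networks, which match up to a constant factor and the same change of $L$. It also gives an exact criterion for simulation by constant-depth threshold networks.

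A deterministic automaton needs either constant depth or depth $\Theta(\log L/\log\log L)$. This gap disappears for PFAs. We construct automata of optimal depth $\Theta(\log^* L)$, and of optimal depth $\Theta((\log L)^\alpha/\log\log L)$ for every rational $\alpha\in(0,1/3]$. Whether constant depth suffices is undecidable.

## 1 Introduction

Automata read their input one symbol at a time, while feedforward networks see all of it at once. Dhayalkar [9] connects the two models by unrolling the matrix product of a PFA, so that a string of length $L$ passes through $L$ layers. The resulting network is as sequential as the automaton. This paper asks how much depth a given PFA actually needs.

For deterministic automata, the answer depends on which groups occur in the syntactic monoid [2, 3, 7]. For a PFA, occurrence is a matter of degree. Noise gradually erases a group computation, but the input can also suppress the noise, at a cost in length. We measure this tradeoff by coherence lengths and prove that they account for all of the difficulty of simulation.

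Our contributions are the following.

- **A classification of all PFAs.** Every PFA is equivalent to finitely many group multiplication problems, each at its own coherence length (Theorem 5.1). This is the main result.
- **Optimal depth.** The classification determines the depth of polynomial-size Boolean simulators without complexity assumptions (Corollary 5.2).
- **Threshold and ReLU networks.** For threshold networks, one multiplication problem in $A_5$ captures the automaton. A constant-depth simulator with sufficiently small constant error yields one with inverse-polynomial error (Corollary 5.3).
- **A dense hierarchy and undecidability.** PFAs realize a dense family of intermediate depths (Theorem 6.2). No algorithm separates the easiest PFAs from the hardest (Theorem 6.3).

## 2 Related Work

### 2.1 Neural Networks as Automata

Liu et al. [14] show that transformers simulate all deterministic automata in logarithmic depth, and solvable ones in constant depth. Rizvi et al. [21] extend the logarithmic bound to weighted automata. Mereghetti and Palano [16] show that exact products of $2\times2$ stochastic matrices are in $\mathsf{TC}^0$, and that larger dimensions are not unless $\mathsf{TC}^0=\mathsf{NC}^1$. Recent work analyzes recurrent architectures through circuit classes [17] and algebra [18]. These results do not determine the depth needed to approximate an individual PFA.

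### 2.2 Algebraic Automata Theory

Multiplication in a finite monoid is in $\mathsf{AC}^0$ if the monoid is group-free, is in $\mathsf{ACC}^0$ if its groups are solvable, and is $\mathsf{NC}^1$-complete otherwise [2, 3, 7]. This is the closest precedent for our theorem. Maler [15] and Carlsson and Yu [6] decompose probabilistic systems by applying Krohn–Rhodes theory to underlying deterministic maps. Those maps do not determine depth. For example, positive matrices support every map, yet their products forget the past exponentially fast.

### 2.3 Probabilistic Techniques

Representing a Markov chain by random maps is standard [20], and the persistent structure of inhomogeneous chains goes back to Blackwell [4]. Reducing the number of states through collisions is an idea from the coin problem [5, 24]. Our loop groups are modeled on holonomy groups [10]. The examples use Freivalds's equality test [11], its application to counter machines by Condon and Lipton [8], and the competing rare events of Gimbert and Oualhadj [12].

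### 2.4 Summary

To our knowledge, the coherence-length classification, the intermediate depths and the undecidability of constant-depth simulation are new. Our proofs do not use the results of [9].

## 3 Preliminaries and Formal Definitions

The automaton is fixed, constants may depend on it, and $L$ is sufficiently large. Logarithms are in base 2. We write $\operatorname{polylog}$ for $(\log L)^{O(1)}$. A quantity is *negligible* if it is $L^{-\omega(1)}$, uniformly over inputs.

**Definition 3.1 (Probabilistic Finite Automaton).** A PFA $\mathcal A$ has a finite state set, a finite alphabet $\Sigma$, real row-stochastic matrices $T^a$ for $a\in\Sigma$, an initial distribution $\pi_0$, and a set of accepting states. For $w=a_1\cdots a_k$, put
$$T^w=T^{a_1}\cdots T^{a_k},\qquad P(w)=\pi_0T^w\mathbf 1_{\rm acc}.$$

Spontaneous moves can be folded into $\pi_0$ and the matrices $T^a$, with a rejecting sink for runs that make infinitely many. We therefore omit them.

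**Definition 3.2 (Networks and Simulation).**

- A *Boolean network* is an acyclic circuit of NOT gates and unbounded fan-in AND and OR gates. A *threshold network* may also use majority gates.
- For a finite group $G$, a *$G$-gate of fan-in $N$* multiplies $N$ elements of $G$.
- A family with one network for each $L$ is *shallow* if it has constant depth and $L^{O(1)}$ wires.
- An input has $L$ cells, each holding a letter or a padding symbol. Padding is ignored wherever it occurs.
- A network *$\varepsilon$-simulates* $\mathcal A$ if, on every input spelling a word $w$, it outputs in binary a number within $\varepsilon$ of $P(w)$.

**Definition 3.3 (Context Distance).** For words $u,u'$, let
$$d(u,u')=\sup_{x,y\in\Sigma^*}|P(xuy)-P(xu'y)|.$$

**Definition 3.4 (Codes and Coherence Length).** Fix $\gamma>0$. A *$(G,N)$-code* is a family of words $(u_g)_{g\in G}$ such that
$$d(u_{g_1}\cdots u_{g_k},\;u_{h_1}\cdots u_{h_l})\ge\gamma$$
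whenever $1\le k,l\le N$ and $g_1\cdots g_k\ne h_1\cdots h_l$. For a finite simple group $G$, the *coherence length* $N_G(L)$ is the largest $N$ for which there is a $(G,N)$-code with words of length at most $L/(2N)$. If there is none, set $N_G(L)=1$.

**Remark 3.5 (Finitely Many Groups).** We have $d(u,u')\le\|T^u-T^{u'}\|_\infty$, where the norm is the maximum absolute row sum. A code therefore gives $|G|$ stochastic matrices at mutual distance at least $\gamma$. By compactness, only finitely many groups have a code.

## 4 Theoretical Framework

We simulate a PFA by sampling random maps and composing them. This section develops the tools.

**Proposition 4.1 (Observable State Representation).** *There are a polytope $K$ in a finite-dimensional normed space, a point $z_0\in K$, an affine map $\mathrm{acc}:K\to[0,1]$, and affine maps $\varphi_u:K\to K$ satisfying $\varphi_{uu'}=\varphi_{u'}\circ\varphi_u$, with the following properties. Let $Z$ be the vertex set of $K$ and let $n=|Z|$.*

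1. *$P(w)=\mathrm{acc}(\varphi_w(z_0))$ for every $w$.*
2. *There are a constant $C_0\ge1$ and a finite set $\mathcal C$ of pairs of words such that, for all $z,u,u'$,*
$$\|\varphi_u(z)-\varphi_{u'}(z)\|\le C_0\,d(u,u'),\qquad d(u,u')\le C_0\max_{(x,y)\in\mathcal C}|P(xuy)-P(xu'y)|.$$
3. *Each $z\in K$ is the mean of a distribution $\lambda(z)$ on $Z$, which is a point mass when $z\in Z$. For some constant $\beta>0$, independent draws from $\lambda(z)$ and $\lambda(z')$ coincide with probability at least $1/(2n^2)$ whenever $\|z-z'\|\le4\beta$.*

*Proof.* See Appendix A.1.

Explanation: The polytope retains only information that can affect acceptance. Part 3 lets us merge trajectories that the acceptance probabilities barely distinguish.

**Definition 4.2 (Flows).** Maps $Z\to Z$ act on the right, so $fg$ means $f$ followed by $g$. The *rank* $\operatorname{rk}f$ is the size of the image of $f$. A random map $F$ has *independent rows* if the variables $vF$, for $v\in Z$, are independent. A *flow* is a product of independent random maps, each with independent rows. A random map $F$ *represents* a word $u$ if $\mathbb E[vF]=\varphi_u(v)$ for all $v\in Z$.

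Because the maps $\varphi_u$ are affine, a product of independent flows representing $u$ and $u'$ is a flow representing $uu'$.

**Lemma 4.3 (Resampling a Flow).** *Let $r\ge1$. Let $X,Y,Y',W$ be independent random maps, where $Y$ is a flow and $Y'$ has the same law. Then*
$$\Pr[XYW\ne XY'W]\le2r\Pr[\operatorname{rk}(XYW)<r]+\Pr[\operatorname{rk}X>r]+\Pr[\operatorname{rk}W>r].$$

*Proof.* See Appendix A.2.

Explanation: If $r$ independent walkers almost always reach $r$ different destinations, and only $r$ destinations exist, then each walker's destination is almost deterministic.

**Lemma 4.4 (Replacement by Typical Maps).** *Let $F_0,\dots,F_k$ be independent flows with $\Pr[\operatorname{rk}F_i>r]\le\delta$. Let $f_i$ be maps with $\Pr[F_i=f_i]\ge\kappa$, and put $b_i=\Pr[\operatorname{rk}(F_{i-1}F_i)<r]$. Call an index $0<i<k$* exceptional *if*
$$XF_iF_{i+1}\ne Xf_iF_{i+1}\quad\text{for some }X\in\{F_{i-1},f_{i-1}\}.$$
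*Then $i$ is exceptional with probability at most $8r\kappa^{-2}(b_i+b_{i+1}+\delta)$. Replacing $F_i$ by $f_i$ at all non-exceptional indices $0<i<k$ leaves $F_0\cdots F_k$ unchanged.*

*Proof.* See Appendix A.3.

Explanation: Where the rank rarely drops, a random product is a deterministic product with few corrections. The bound is linear in the $b_i$, so it can be summed over long stretches.

**Lemma 4.5 (Shallow Primitives).** *Given an array of $L^{O(1)}$ cells, some flagged, shallow Boolean networks can do the following.*

1. *Count the flags with relative error $(\log L)^{-a}$, for any fixed $a$. In particular, they can count exactly up to any polylogarithmic bound.*
2. *Move the $k$ flagged entries, in order, to distinct cells among the first $4k$ cells of a new array.*
3. *For $2\le k\le\operatorname{polylog}$, cut the array into intervals with $O(k\log L)$ flags each. Either there is one interval, or each interval has at least $k$ flags.*
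4. *Multiply polylogarithmically many flagged elements of a fixed finite monoid.*
5. *Multiply $N^2\operatorname{polylog}$ flagged elements of a fixed finite group $H$, if $G$-gates of fan-in $N\le L$ are available for every composition factor $G$ of $H$.*

*Proof.* See Appendix A.4.

Relation to Prior Work: These tools are essentially known. Part 1 is Ajtai's theorem [1]. Part 2 follows the approximate prefix sums of [13], and part 5 is the usual reduction along a composition series [2, 3].

## 5 Classification of PFAs by Coherence Lengths

**Central result.** The next theorem shows that codes are the only obstruction to shallow simulation.

**Theorem 5.1 (Equivalence Between PFAs and Group Products).** *For every PFA $\mathcal A$ there is $\gamma_0>0$ such that the following hold for each fixed $\gamma\in(0,\gamma_0]$.*

1. ***(Forward Direction)*** *For every fixed $a$, there are shallow Boolean networks that $(\log L)^{-a}$-simulate $\mathcal A$ using additional $G$-gates of fan-in $N_G(L^3)$, where $G$ ranges over the finite simple groups. If majority gates are also allowed, the error can be $L^{-a}$.*
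2. ***(Reverse Direction)*** *There is a constant $\varepsilon_0>0$ such that, for every finite simple $G$, shallow Boolean networks multiply $N_G(L)$ elements of $G$ using $O(1)$ parallel calls to any $\varepsilon_0$-simulator of $\mathcal A$ at length $L$.*

*Proof.* See Appendix A.5.

Explanation: The work is in the forward direction. The network merges the input into longer blocks in $n$ stages, and each stage lowers the rank of the blocks' flows. Lemma 4.4 reduces a stage to products of permutations. Whenever a group arises on a stretch with little noise, the blocks of that stretch can be rearranged into a long code for it. Gates of large fan-in are therefore available exactly where they are needed. The number of noise scales is bounded because there are only finitely many groups.

Fix $\gamma$ and $\varepsilon_0$ as in the theorem, and define
$$N(L)=\max_GN_G(L),\qquad N^*(L)=\max_{G\text{ nonabelian}}N_G(L),\qquad\Lambda(L)=1+\frac{\log N(L)}{\log\log L}.$$

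**Corollary 5.2 (Optimal Depth).** *Fix $0<\varepsilon\le\varepsilon_0$. For polynomial-size Boolean networks that $\varepsilon$-simulate $\mathcal A$, depth $\Omega(\Lambda(L))$ is necessary and depth $O(\Lambda(L^3))$ is sufficient. In particular, constant depth is possible if and only if $N(L)\le\operatorname{polylog}$.*

*Proof.* See Appendix A.6.

**Corollary 5.3 (Threshold and ReLU Networks).** *The following are equivalent.*

1. *Shallow threshold networks $\varepsilon_0$-simulate $\mathcal A$.*
2. *For every fixed $a$, shallow threshold networks $L^{-a}$-simulate $\mathcal A$.*
3. *Constant-depth threshold networks of size $L^{O(1)}$ multiply $N^*(L)$ elements of $A_5$.*

*These conditions hold whenever $N^*(L)\le\operatorname{polylog}$. They imply simulation with error $L^{-a}$ by ReLU networks of constant depth and polynomial size.*

*Proof.* See Appendix A.6.

**Proposition 5.4 (Limit Groups).** *If $N_G(L)$ is unbounded, then $G$ is a quotient of a group contained in the closure of $\{T^w:w\in\Sigma^*\}$.*

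*Proof.* See Appendix A.7.

Relation to Prior Work: Consider a minimal deterministic automaton. If $G$ is a quotient of a subgroup of its transition monoid, then fixed words form a code for every $N$, so $N_G(L)=\Theta(L)$. Otherwise $N_G$ is bounded, by Proposition 5.4. Theorem 5.1 thus recovers the classification of [2, 3, 7]. The next section shows that for PFAs the limit groups alone do not decide whether constant depth suffices.

## 6 Explicit Constructions

### 6.1 A Common Construction

A *weight function* has the form $p(a_1\cdots a_k)=\xi M^{a_1}\cdots M^{a_k}\zeta$, where the vectors and matrices have nonnegative rational entries. Let $p,q$ be weight functions with $q(u)>0$ whenever $p(u)>0$. Define
$$\rho(m)=\max\bigl(\{1\}\cup\{p(u)/q(u):|u|\le m,\ p(u)>0\}\bigr).$$

**Lemma 6.1 (From Weight Ratios to Depth).** *From $p,q$ one can compute a PFA with rational probabilities that has the following properties, for some $c>0$ and every fixed $\varepsilon\in(0,1/4]$.*

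1. *Polynomial-size Boolean networks of depth $O(1+\log\rho(2\log L)/\log\log L)$ $\varepsilon$-simulate it.*
2. *Let $N=\lfloor\sqrt{\rho(c\log L)}/10\rfloor$. If $N\ge1$, there are words $u_g$, $g\in A_5$, of length at most $L/N$ with the following property. For $k\le N$, the word $u_{g_1}\cdots u_{g_k}$ is accepted with probability at least $3/4$ if $g_1\cdots g_k=1$, and with probability $0$ otherwise.*
3. *Polynomial-size Boolean $\varepsilon$-simulators need depth $\Omega(\log\rho(c\log L)/\log\log L)$.*

*Proof.* See Appendix A.8.

Explanation: Before each multiplication, the automaton must pass a test that may also destroy the computation. The best odds of passing against destruction are $\rho$.

### 6.2 Intermediate Depths

Here *optimal depth* refers to polynomial-size Boolean networks with any fixed error $\varepsilon\in(0,1/4]$.

**Theorem 6.2 (A Dense Depth Hierarchy).** *Each of the following is the optimal depth of a PFA with rational probabilities:*

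1. *$\Theta((\log L)^\alpha/\log\log L)$, for every rational $\alpha\in(0,1/3]$ and for $\alpha=1/2$;*
2. *$\Theta(\log^*L)$;*
3. *$\Theta(1)$.*

*In every case, including the last, the PFA can be chosen so that $A_5$ is a quotient of a group in the closure of $\{T^w\}$.*

*Proof.* See Appendix A.9.

### 6.3 Undecidability

**Theorem 6.3 (Shallow Simulation Is Undecidable).** *No algorithm, given a PFA with rational probabilities, distinguishes the following cases, even under the promise that one of them holds.*

1. *For every fixed $\varepsilon>0$, the PFA has shallow Boolean $\varepsilon$-simulators.*
2. *Its $1/4$-simulation is $\mathsf{NC}^1$-hard, and polynomial-size Boolean networks need depth $\Omega(\log L/\log\log L)$ for it.*

*Proof.* See Appendix A.10.

## 7 Conclusion

The parallel cost of a PFA is the cost of the group computations that it can protect from its own noise. Coherence lengths measure these computations and characterize approximate simulation for every PFA. In the deterministic case they are bounded or linear. In the probabilistic case they have many intermediate growth rates, and no algorithm decides whether they are polylogarithmic.

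## 8 Limitations

The networks are non-uniform, and their constants and size exponents depend on the automaton. The general bounds are evaluated at $L$ and $L^3$, which makes no difference in Theorem 6.2. The Boolean lower bounds use padding inside the input, as is customary for monoid multiplication. Threshold networks can move padding to the end, so the convention does not affect Corollary 5.3. For threshold networks we prove equivalences only, since an unconditional lower bound would separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. We do not treat exact evaluation or training.

## 9 Broader Impact

This work is theoretical. The automata of Section 6 may be useful as state-tracking tasks with provably graded depth requirements.

## A Appendix

### A.1 Proof of Proposition 4.1: Observable State Representation

Let $V$ be the span of the vectors $\pi_0T^x$, and let $\Delta$ be the simplex of state distributions. For $\mu\in V$, let $\Pi\mu$ be the function $y\mapsto\mu T^y\mathbf 1_{\rm acc}$ on $\Sigma^*$. Give the finite-dimensional space $\Pi V$ the supremum norm. The set $K=\Pi(V\cap\Delta)$ is a linear image of a polytope, hence a polytope.

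Define $\varphi_u(z)(y)=z(uy)$. Since $\varphi_u(\Pi\mu)=\Pi(\mu T^u)$, this map preserves $K$. Let $z_0=\Pi\pi_0$, and let $\mathrm{acc}$ be evaluation at the empty word. This proves part 1.

Choose a basis $\pi_0T^{x_i}$ of $V$. Every $\mu\in V\cap\Delta$ has uniformly bounded coordinates $c_i$ in this basis. For $z=\Pi\mu$,
$$(\varphi_u(z)-\varphi_{u'}(z))(y)=\sum_ic_i\bigl(P(x_iuy)-P(x_iu'y)\bigr).$$
This gives the first inequality of part 2. Likewise, the bounded vectors $T^y\mathbf 1_{\rm acc}$ have bounded coordinates in a basis $T^{y_j}\mathbf 1_{\rm acc}$ of their span. Expanding on both sides gives the second inequality, with $\mathcal C=\{(x_i,y_j)\}$.

Triangulate $K$ without adding vertices, and let $\lambda(z)$ be the barycentric coordinates of $z$. The map $\lambda$ is uniformly continuous. Choose $\beta$ so that each coordinate changes by at most $1/(2n)$ over distance $4\beta$. Some coordinate of $\lambda(z)$ is at least $1/n$, and the same coordinate of $\lambda(z')$ is then at least $1/(2n)$. This proves part 3. ∎

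### A.2 Proof of Lemma 4.3: Resampling a Flow

Condition on values of $X$ and $W$ of rank at most $r$, and put $b=\Pr_Y[\operatorname{rk}(XYW)<r]$. It suffices to show that $\Pr[XYW\ne XY'W]\le2rb$. This is trivial if $\operatorname{rk}X<r$, so let the image of $X$ be $\{v_1,\dots,v_r\}$.

Let $Y_1,\dots,Y_r$ be independent copies of $Y$. Under the successive factors of $Y$, walkers started at $v_1,\dots,v_r$ move independently until two meet, and walkers that meet stay together. Hence each tuple of distinct endpoints is at least as likely for $(v_iY_i)_i$ as for $(v_iY)_i$. The points $v_iY_iW$ are therefore distinct with probability at least $1-b$.

The same holds if $Y_1$ is replaced by a further independent copy $Y_1'$. When both events occur, $v_1Y_1W$ and $v_1Y_1'W$ both equal the only point in the image of $W$ that the other $r-1$ walkers miss. Thus $\Pr[v_1YW\ne v_1Y'W]\le2b$. The same argument applies to each $v_i$, and a union bound finishes the proof. ∎

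### A.3 Proof of Lemma 4.4: Replacement by Typical Maps

If $\operatorname{rk}F_i\le r$ and $\operatorname{rk}(F_{i-1}F_i)\ge r$, then $F_{i-1}F_i$ and $F_i$ have the same image. Hence
$$\Pr[\operatorname{rk}(F_{i-1}F_iF_{i+1})<r]\le b_i+b_{i+1}+\delta.$$
Let $F_i'$ be an independent copy of $F_i$. Lemma 4.3 gives
$$\Pr[F_{i-1}F_iF_{i+1}\ne F_{i-1}F_i'F_{i+1}]\le4r(b_i+b_{i+1}+\delta).$$
Condition on $F_i'=f_i$ and, for the case $X=f_{i-1}$, also on $F_{i-1}=f_{i-1}$. In each case the bound grows by a factor of at most $\kappa^{-2}$. Adding the two cases proves the probability estimate.

Now make the replacements from left to right. When index $i$ is reached, its left neighbor is $F_{i-1}$ or $f_{i-1}$, and its right neighbor is still $F_{i+1}$. If $i$ is not exceptional, the replacement preserves the product. ∎

### A.4 Proof of Lemma 4.5: Shallow Primitives

We use two standard facts. Any function of $O(\log L)$ bits has a shallow network, by table lookup. So does the sum of $O(\log L)$ integers with $O(\log L)$ bits each. Pad the array to length $2^h$, with $1\le h=O(\log L)$.

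**1.** This is the theorem of [1].

**2.** For a dyadic interval $I$ of length $2^j$ with $k_I$ flags, use part 1 to compute an integer $e_I\in[k_I,(1+1/h)k_I]$. Put $a_I=\lfloor(1+1/h)^je_I\rfloor$. If $I',I''$ are the halves of $I$, then $(1+1/h)e_I\ge e_{I'}+e_{I''}$, and so $a_I\ge a_{I'}+a_{I''}$.

Give each cell the address $\sum a_I$, summed over the left siblings along its path to the root of the dyadic tree. A flagged cell has $a\ge1$. The preceding inequality therefore shows that the addresses of flagged cells increase strictly and are smaller than $a_{\rm root}\le(1+1/h)^{h+1}k\le4k$.

**3.** The minimal dyadic intervals with at least $k$ flags are disjoint, and each has fewer than $2k$ flags. Cut after each of them except the last. An interval that avoids all of them is a union of at most $2h$ dyadic intervals with fewer than $k$ flags each. Both bounds follow.

**4.** Apply part 2, and fill the empty cells with the identity. Then multiply groups of $\lceil\log L\rceil$ elements by table lookup, for a constant number of rounds.

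**5.** After part 2, two rounds of $N$-fold products leave polylogarithmically many elements. So it suffices to multiply $N$ elements $h_1,\dots,h_N$. We use induction on $|H|$, the trivial and simple cases being immediate.

Let $H'$ be a proper nontrivial normal subgroup. Compute all prefix products in $H/H'$, and let $s_0=1,s_1,\dots,s_N$ be their coset representatives. Then $h_i'=s_{i-1}h_is_i^{-1}$ lies in $H'$, and $h_1\cdots h_N=h_1'\cdots h_N's_N$. ∎

### A.5 Proof of Theorem 5.1: Equivalence Between PFAs and Group Products

Set $\gamma_0=\min\{1/2,\ \beta/(2C_0)\}$ and $\varepsilon_0=\gamma/(5C_0)$.

#### Reverse Direction

Let $N=N_G(L)\ge2$, and fix a code that attains it. Given $g_1,\dots,g_N$, write $w=u_{g_1}\cdots u_{g_N}$ into at most $L/2$ cells, padding the code words to equal length. Query the simulator on $xwy$ for each $(x,y)\in\mathcal C$. Round the answers to a constant number of bits, so that each is within $2\varepsilon_0$ of its true value.

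If two such words give the same rounded answers, their context distance is at most $4C_0\varepsilon_0<\gamma$. They therefore encode the same product, which a table of constant size recovers.

#### Forward Direction

Put $\ell=\lceil\log^2L\rceil$, $M=n^n$ and $\kappa=1/(2M)$.

**1. The invariant.** An *$r$-factorization* of an input consists of:

- a partition of the cells into consecutive blocks, spelling words $w_1,\dots,w_m$;
- independent flows $F_t$ representing $w_t$, such that either $m=1$ or every $\Pr[\operatorname{rk}F_t>r]$ is negligible.

We construct randomized shallow networks with two kinds of random bits, called *setup bits* and *sampling bits*. The requirement is the following, for every input. For all but a negligible fraction of setups, there is an $r$-factorization whose partition the network outputs. In the last cell of block $t$, the network also outputs a map whose law over the sampling bits is at negligible total variation distance from that of $F_t$.

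Copies of the network with the same setup and fresh sampling bits provide polynomially many independent samples of each $F_t$. Their total error is negligible, so we treat them as exact. Neighboring blocks can be located in constant depth, and all $O(L^2)$ intervals can be processed in parallel.

For $r=n$, let every cell be a block. For a letter $a$, draw the rows independently from $\lambda(\varphi_a(v))$, using $\ell$ random bits per row. For padding, use the identity map.

Steps 2–6 pass from $r\ge1$ to $r-1$. They add constant depth and multiply the size by a polynomial. If $m=1$, we keep the factorization, so assume $m\ge2$. Each setup estimate below fails with negligible probability, by Chernoff and union bounds. We assume that none fails.

**2. Typical maps and blurred indices.** In the setup, draw $\ell$ samples of each $F_t$, and let $f_t$ be the most frequent value. Then $\Pr[F_t=f_t]\ge\kappa$, and consequently $\operatorname{rk}f_t\le r$. Let $R_t$ be the image of $f_t$.

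The same samples estimate each $\varphi_{w_t}(v)$ within $\beta/4$. Call $t\ge2$ *blurred* if the estimates for two distinct points of $R_{t-1}$ are within $3\beta/2$ of each other. This test is a table lookup on the sample counts. It guarantees that
$$t\text{ blurred}\ \Longrightarrow\ \|\varphi_{w_t}(v)-\varphi_{w_t}(v')\|\le2\beta\ \text{ for some distinct }v,v'\in R_{t-1},\tag{1}$$
$$t\text{ not blurred}\ \Longrightarrow\ \|\varphi_{w_t}(v)-\varphi_{w_t}(v')\|\ge\beta\ \text{ for all distinct }v,v'\in R_{t-1}.\tag{2}$$

Choose a constant $k_0$ such that the average of $k_0$ independent copies of any $Z$-valued variable is within $\beta$ of its mean with probability at least $1/2$. If $t$ is not blurred, put $\hat F_t=F_t$. If $t$ is blurred, define $\hat F_t$ independently at each $v$: average $k_0$ fresh samples of $vF_t$ to get $\bar z\in K$, and draw $v\hat F_t$ from $\lambda(\bar z)$. Only finitely many values of $\bar z$ are possible, so this takes constant depth.

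In both cases $\hat F_t$ is a flow representing $w_t$. Also $\Pr[\hat F_t=f_t]\ge\kappa^{k_0n}$, because $\lambda$ is a point mass at each vertex. Define $\hat b_1=0$ and, for $t\ge2$,
$$b_t=\Pr[\operatorname{rk}(F_{t-1}F_t)<r],\qquad\hat b_t=\Pr[\operatorname{rk}(\hat F_{t-1}\hat F_t)<r].$$
If $t$ is blurred, then (1) and Proposition 4.1(3) show that $\hat F_t$ merges two points of $R_{t-1}$ with probability at least $1/(8n^2)$. Hence
$$t\text{ blurred}\ \Longrightarrow\ \hat b_t\ge\kappa^{k_0n}/(8n^2).\tag{3}$$

**3. The new blocks.** In the setup, flag each $t$ independently with probability $\hat b_t$, by drawing a fresh pair of maps. For every interval $J$, the number of flags $k_J$ and its mean $\mu_J=\sum_{t\in J}\hat b_t$ satisfy $k_J\le2\mu_J+\ell$ and $\mu_J\le2k_J+\ell$.

Apply Lemma 4.5(3) with $k=3\ell$. Each resulting interval $J$ has $\mu_J=O(\log^3L)$. Unless it is the only interval, it also has $\mu_J\ge\ell$. These intervals are the new blocks, and their flows are
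$$F_J=\prod_{t\in J}\hat F_t.$$

Suppose $\mu_J\ge\ell$. Among the pairs $(t-1,t)$ inside $J$, those with $t$ of one parity have total $\hat b_t$ at least $(\ell-1)/2$. These pairs are disjoint, hence independent, so
$$\Pr[\operatorname{rk}F_J\ge r]\le e^{-(\ell-1)/2}.$$
We have thus defined an $(r-1)$-factorization. It remains to compute $F_J$ from fresh samples of its factors.

**4. Reduction to typical maps.** By (3), $J$ contains $O(\log^3L)$ blurred indices. Call a maximal run $I$ of unblurred indices in $J$ a *clear interval*. On such an interval $\hat F_t=F_t$, so
$$\sum_{t-1,\,t\in I}b_t=O(\log^3L).\tag{4}$$

Apply Lemma 4.4 to each clear interval. The expected number of exceptional indices in it is $O(\log^3L)$. Within a residue class modulo 3, the events of being exceptional are independent. So the actual number is $O(\log^3L)$, except with negligible probability. The network recognizes these indices locally.

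Thus $F_J$ is a product of polylogarithmically many factors. Each is a single sampled map or a product $f_s\cdots f_e$ over a subinterval of a clear interval. By Lemma 4.5(4), it suffices to compute all products of the second kind.

**5. Loop groups have long codes.** Let $L^{-2}\le\theta\le\kappa/2$. In the setup, draw $\lceil\ell/\theta\rceil$ samples of $F_t$, and let $U_t$ be the set of maps seen at least $\ell$ times. Then
$$\{f:\Pr[F_t=f]\ge2\theta\}\subseteq U_t\subseteq\{f:\Pr[F_t=f]\ge\theta/2\}.$$
In particular, $f_t\in U_t$ and $\Pr[F_t\notin U_t]\le2M\theta$.

The *type* of $t$ is $\tau_t=(f_t,U_t)$. There are $O(1)$ possible types, regardless of $\theta$. Call $t\ge2$ *$\theta$-noisy* if $\operatorname{rk}(fg)<r$ for some $f\in U_{t-1}$ and $g\in U_t$. Then
$$t\text{ is }\theta\text{-noisy}\ \Longrightarrow\ b_t\ge\theta^2/4.\tag{5}$$

Let $\Gamma_\theta$ be the directed graph on types with an edge $\tau_{t-1}\to\tau_t$ for each $t\ge2$ that is neither blurred nor $\theta$-noisy. Along this edge, $f_t$ restricts to a bijection $R_{t-1}\to R_t$ between sets of size $r$. The bijection depends only on the two types.

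Fix a base vertex $\tau$ in each strongly connected component, and write $R_\tau$ for the image of its typical map. Closed walks at $\tau$ induce a submonoid of the permutations of $R_\tau$. Being finite, it is a group, which we call a *loop group*.

> **Claim.** There is a constant $c\in(0,\kappa]$ with the following property. If $\theta=c/N$ for an integer $2\le N\le2L$, then every composition factor $G$ of every loop group of $\Gamma_\theta$ satisfies $N_G(L^3)\ge N$.

*Proof of the Claim.* Let $H$ be a nontrivial loop group with base $\tau$. Some edge leaves $\tau$, so there is an index $t^*$, neither blurred nor noisy, with $\tau_{t^*-1}=\tau$. Choose one representative block for each type that occurs.

For each $h\in H$, choose a closed walk at $\tau$ that induces $h$. These walks can be taken of length $O(1)$, because only finitely many graphs $\Gamma_\theta$ are possible. Let $u_h$ be the concatenation of the representative words of the vertices on the walk, omitting the initial vertex. Then $|u_h|=O(L)$.

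Take $h_1,\dots,h_k$ with $k\le N$, and put $u=u_{h_1}\cdots u_{h_k}$. Form a sequence of $O(N)$ independent flows. It starts with a copy of the representative flow of $\tau$, continues with copies of the flows of the blocks of $u$, and ends with a copy of $F_{t^*}$.

Consecutive types in this sequence are joined by edges. Hence each consecutive pair of flows has product of rank below $r$ with probability at most $4M\theta$. By Lemma 4.4, the probability that any index is exceptional is $O(N\theta)$. Conditioning on the first flow being its typical map multiplies this bound by at most $1/\kappa$ and does not affect the other flows.

Therefore, with probability $1-O(N\theta)$, the product of the other flows sends each $v\in R_\tau$ to $(vh_1\cdots h_k)F_{t^*}$. Taking expectations gives
$$\|\varphi_{uw_{t^*}}(v)-\varphi_{w_{t^*}}(vh_1\cdots h_k)\|=O(N\theta)=O(c).$$
The implied constant does not depend on $c$. Choose $c$ so that this bound is at most $\beta/4$.

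Suppose that two such words $u,u'$ encode different elements of $H$. These elements disagree at some $v\in R_\tau$. By (2),
$$\|\varphi_{uw_{t^*}}(v)-\varphi_{u'w_{t^*}}(v)\|\ge\beta/2.$$
Proposition 4.1(2) now gives $d(u,u')\ge d(uw_{t^*},u'w_{t^*})\ge\gamma_0$. So $(u_h)$ is an $(H,N)$-code.

A composition factor $G$ is a quotient of a subgroup of $H$. Choosing one preimage of each element gives a $(G,N)$-code. Its words have length $O(L)\le L^3/(2N)$. This proves the Claim.

**6. Multiplying the typical maps.** Let $1=\nu_0<\nu_1<\dots<\nu_j=L$ be the distinct values among $1$, $L$ and the numbers $\min\{L,N_G(L^3)\}$. By Remark 3.5, $j=O(1)$. For $i<j$, carry out Step 5 with $\theta_i=c/(2\nu_i)$.

By the Claim, a composition factor $G$ of a loop group of $\Gamma_{\theta_i}$ has $\min\{L,N_G(L^3)\}>\nu_i$. This minimum belongs to our list, so
$$G\text{-gates of fan-in }\nu_{i+1}\text{ are available.}\tag{6}$$

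For $i<j$, let $B_i$ be the set of indices that are noisy for at least one of $\theta_0,\dots,\theta_i$. Let $B_j$ be the set of all indices. By (4) and (5), and trivially for $i=j$, every clear interval $I$ satisfies
$$|B_i\cap I|=O(\nu_i^2\log^3L).\tag{7}$$

Call a subinterval $[s,e]$ of a clear interval *$i$-quiet* if $(s,e]\cap B_i=\emptyset$. We compute $f_s\cdots f_e$ on all $i$-quiet intervals by downward induction on $i$. A $j$-quiet interval is a single index.

For $i<j$, an $i$-quiet interval traces a walk in $\Gamma_{\theta_i}$. A walk visits each strongly connected component in one contiguous run, and there are $O(1)$ components. So we may assume that $[s,e]$ stays in one component, with base $\tau$ and loop group $H$.

For each vertex $\tau'$ of this component, fix a path from $\tau$ to $\tau'$, and let $\chi(\tau'):R_\tau\to R_{\tau'}$ be its bijection. The network computes the graph in constant depth and obtains all of these data from a table of constant size.

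Let $s=t_0<\dots<t_k=e$ list $s$, $e$, and the indices $t$ with $t+1\in B_{i+1}\cap(s,e]$. Each interval $[t_{a-1}+1,t_a]$ is $(i+1)$-quiet. By induction we know its product, and hence the bijection $\sigma_a:R_{t_{a-1}}\to R_{t_a}$ that it induces. Put
$$h_a=\chi(\tau_{t_{a-1}})\,\sigma_a\,\chi(\tau_{t_a})^{-1}.$$
To see that $h_a\in H$, let $\chi'$ be the bijection of a path from $\tau_{t_a}$ back to $\tau$. Both $\chi(\tau_{t_{a-1}})\sigma_a\chi'$ and $\chi(\tau_{t_a})\chi'$ lie in $H$, and $h_a$ is the first times the inverse of the second.

By (7), $k=O(\nu_{i+1}^2\log^3L)$. By (6) and Lemma 4.5(5), we can compute $h_1\cdots h_k$. For this the network includes a subnetwork for each of the $O(1)$ permutation groups whose composition factors satisfy (6). Then
$$f_s\cdots f_e=f_s\,\chi(\tau_s)^{-1}\,h_1\cdots h_k\,\chi(\tau_e).$$

This completes the induction on $i$. By (7) with $\nu_0=1$, any subinterval of a clear interval splits into $O(\log^3L)$ intervals that are $0$-quiet. Lemma 4.5(4) multiplies their products. The passage from $r$ to $r-1$ is complete.

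**7. Readout and derandomization.** After $n$ stages we have a $0$-factorization. Every map has positive rank, so this factorization has a single block. Its flow $F$ represents the whole word $w$.

Draw $v$ from $\lambda(z_0)$, and output $1$ with probability $\mathrm{acc}(vF)$. The mean of this bit, over all setup and sampling bits, differs negligibly from $P(w)$.

Let $\varepsilon\ge L^{-a}$. There are at most $(|\Sigma|+1)^L$ inputs. By Hoeffding's inequality and a union bound, some list of $O(L/\varepsilon^2)$ settings of all random bits gives an average output within $\varepsilon/2$ of $P(w)$ on every input. Hardwire these settings into parallel copies.

Lemma 4.5(1) estimates the average accurately enough when $\varepsilon=(\log L)^{-a}$. Majority gates count the outputs exactly, which handles $\varepsilon=L^{-a}$. ∎

### A.6 Proofs of Corollaries 5.2 and 5.3

**Corollary 5.2.** Replace each group gate of fan-in $N$ by a tree of lookup tables of arity $\lceil\log L\rceil$. This tree has polynomial size and depth $O(1+\log N/\log\log L)$. The upper bound follows from the forward direction.

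For the lower bound we use Smolensky's theorem [23] in the following form. For each prime $p$ there is a constant $C$ such that a Boolean network of size $S\ge2$ and depth $D$, which decides whether a sum of $N$ bits is divisible by $p$, satisfies
$$(C\log S)^D\ge\sqrt N/C.\tag{8}$$
Every nontrivial finite group has an element of prime order, and only finitely many groups are relevant. The reverse direction and (8) therefore give $D+O(1)=\Omega(\log N(L)/\log\log L)$ for a polynomial-size simulator of depth $D\ge1$. This is the claimed bound.

**Corollary 5.3.** Products in cyclic groups have shallow threshold networks. Barrington's theorem [2] expresses any function with bounded fan-in circuits of depth $O(\log N)$ as a product of $N^{O(1)}$ elements of any fixed nonsolvable group, each element depending on one input bit. For $N\ge2$, such a product takes $O(1)$ layers of gates of fan-in $N$. Hence gates of equal fan-in for any two fixed nonabelian simple groups simulate each other in constant depth.

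The reverse direction now gives $1\Rightarrow3$. The forward direction, with condition 3 applied at length $L^3$, gives $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate.

If $N^*(L)\le\operatorname{polylog}$, condition 3 follows from Lemma 4.5(4). Finally, for integers $s$ and $k$,
$$\mathbf 1[s\ge k]=\mathrm{ReLU}(s-k+1)-\mathrm{ReLU}(s-k).$$
So every gate can be replaced by two ReLU units, and a linear layer decodes the binary output. ∎

### A.7 Proof of Proposition 5.4: Limit Groups

Take $(G,N)$-codes with $N\to\infty$. Pass to a subsequence along which $T^{u_g}\to S_g$ for every $g$. By Remark 3.5, two products of the matrices $S_g$ whose values in $G$ differ are at distance at least $\gamma$.

Thus $S_g\mapsto g$ extends to a continuous surjective homomorphism $\psi:\mathcal S\to G$, where $\mathcal S$ is the compact semigroup that these matrices generate. Every compact semigroup has an idempotent $e$, in its minimal ideal, for which $e\mathcal Se$ is a group [19]. Since $\psi(e)=1$, we have $\psi(e\mathcal Se)=G$. ∎

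### A.8 Proof of Lemma 6.1: From Weight Ratios to Depth

**The test.** Multiply all vectors and matrices defining $p$ and $q$ by a small rational $\eta>0$. Take the disjoint union of the two systems, and send missing probability to an idle state. This gives a finite-state test that, on a word $u$:

- *passes* with probability $p'(u)=\eta^{|u|+2}p(u)$;
- *crashes* with probability $q'(u)=\eta^{|u|+2}q(u)$;
- has no effect otherwise.

Choose $\eta$ so that $p'(u)+q'(u)\le2^{-|u|}$. If $\eta_1$ is the smallest positive scaled weight, then every nonzero value $p'(u)$ or $q'(u)$ is at least $\eta_1^{|u|+2}$.

**The automaton.** Add a letter $\#$ and one letter for each $g\in A_5$. The automaton has a dead state. Its other states consist of a test state, a register in $A_5$ that starts at $1$, and a permission bit that starts at $0$.

- An original letter advances the test.
- The letter $\#$ ends the test and starts a new one. A pass sets the bit to $1$, and a crash leads to the dead state.
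- A letter $g$ leads to the dead state if the bit is $0$. Otherwise it multiplies the register by $g$, resets the bit and restarts the test.

The automaton accepts if it is alive and its register is $1$. So $P(w)$ equals the survival probability if the group letters of $w$ multiply to $1$, and equals $0$ otherwise.

**Part 1.** Put $\rho=\rho(2\log L)$. Cut the input after each group letter, and consider a segment ending in a group letter, with completed tests $u_i$. It is survived with probability at most
$$\min\Bigl\{\sum_ip'(u_i),\ \exp\Bigl(-\sum_iq'(u_i)\Bigr)\Bigr\}.$$
Tests longer than $2\log L$ contribute at most $1/4$ to the first sum. If that sum exceeds $1/2$, then $\sum_iq'(u_i)\ge1/(4\rho)$. In either case, the segment is survived with probability at most $e^{-1/(4\rho)}$. Hence $P(w)\le\varepsilon$ if $w$ has at least $k=\lceil4\rho\ln(1/\varepsilon)\rceil$ group letters.

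Approximate counting certifies either that there are at least $k$ group letters or that there are at most $2k$. In the first case, output $0$. In the second, compact the group letters by Lemma 4.5(2), and multiply them by a tree of lookup tables of depth $O(1+\log\rho/\log\log L)$.

It remains to approximate the survival probability in constant depth. Tests longer than $\log^2L$ can be treated as having no effect, with negligible error. Shorter tests are sampled by drawing a random map for each letter and applying Lemma 4.5(4). Survival means that no test crashes and that every segment ending in a group letter contains a pass. This is a constant-depth condition. Derandomize as in Step 7 of Appendix A.5.

**Part 2.** Choose $c>0$ so that $\eta_1^{c\log L+2}\ge L^{-1/4}$ for large $L$, and now put $\rho=\rho(c\log L)$. If $N\ge1$, some word $u$ with $|u|\le c\log L$ has $p'(u)/q'(u)=\rho$. Both $\rho$ and $1/p'(u)$ are at most $L^{1/4}$.

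Let $s=\lceil10N/p'(u)\rceil$ and $u_g=(u\#)^sg$. Then $N|u_g|=O(\sqrt L\log L)\le L$. One word $u_g$ kills the automaton with probability at most
$$e^{-10N}+sq'(u)\le\frac1{10N}+\frac{11N}\rho.$$
Over at most $N$ words, the total is at most $1/10+11/100<1/4$.

**Part 3.** By part 2, a $1/4$-simulator decides whether a product of $N$ elements of $A_5$ equals $1$. Restrict the inputs to a subgroup of order 2 and apply (8). ∎

### A.9 Proof of Theorem 6.2: A Dense Depth Hierarchy

**Transcripts.** Take a deterministic counter machine with increment, decrement and zero-test instructions. On input $i\ge1$, it starts with counters $x_0=x_1=i$ and all other counters zero. We require that it never changes $x_0$ and always halts. Write a configuration as an instruction label followed by the counters in unary. Let $t(i)$ be the total length of the written run on input $i$.

A *round* is a list of configurations from the initial label to the halting label, in which each subsequent label is the one dictated by the preceding configuration. A *transcript* is a sequence of rounds that begins with the initial configuration for input $1$. Transcripts form a regular language, because their later counter values are allowed to be wrong.

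Each configuration *prescribes* the counter values of the next one. Within a round it does so by its instruction. At the end of a round it prescribes the initial values for input $x_0+1$. Every counter in every configuration after the first thus gives a *check* $(a,b)$, where $a$ is the written value and $b$ is the prescribed value.

For a transcript $u$ with $k$ rounds, define
$$p(u)=2^k\prod_{(a,b)}2\cdot8^{a+b},\qquad q(u)=\prod_{(a,b)}\bigl(8^{2a}+8^{2b}\bigr),$$
where the products range over the checks. Set $p=q=0$ on other words.

Both are weight functions. Each $b$ is either zero or a unary counter of the previous configuration plus a constant, so the powers of 8 can be accumulated letter by letter. For $q$, the automaton branches between the two terms of each check. Only boundedly many checks are open at any time.

**The ratio.** A correct check contributes $1$ to $p/q$. An incorrect check contributes at most $2\cdot8^{-|a-b|}\le4^{-|a-b|}$. With $E=\sum|a-b|$, we obtain
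$$\log\bigl(p(u)/q(u)\bigr)\le k-2E.\tag{9}$$

Let $i_j$ be the first value of $x_0$ in round $j$, and put $e_j=|i_{j+1}-i_j-1|$. Then $\sum_je_j\le E$. Call a round a *record* if its value $i_j$ exceeds all earlier ones, and put $\delta_j=\max_{j'\le j}i_{j'}-i_j\ge0$.

If round $j+1$ is a record, then $\delta_{j+1}=0\le\delta_j$. Otherwise $\delta_{j+1}\le\delta_j-1+e_j$. Since $\delta_1=0$, at most $E$ rounds are not records. Also, at most $E$ rounds contain an incorrect check. So $u$ contains true runs on at least $k-2E$ distinct positive inputs.

Conversely, the true runs on $1,\dots,k$ form a transcript with ratio $2^k$. Together with (9), this gives
$$\max\Bigl\{k:\sum_{i\le k}t(i)\le m\Bigr\}\ \le\ \log\rho(m)\ \le\ \max\Bigl\{|S|:S\subseteq\mathbb Z_{>0},\ \sum_{i\in S}t(i)\le m\Bigr\}.\tag{10}$$

**Choice of machine.** In each case, we estimate $\rho$ by (10) and apply parts 1 and 3 of Lemma 6.1.

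1. For rational $\alpha\le1/3$, write $1/\alpha-2=a/b$ with integers $a\ge b\ge1$. The machine tries $j=1,2,4,\dots$ until $j^b\ge i$. Each trial takes $O(j^b)$ steps, so the search takes $O(i)$ steps with counters of size $O(i)$. The machine then runs $a$ nested loops of length $j$. Every configuration has length $\Theta(i)$, so $t(i)=\Theta(i^{1+a/b})=\Theta(i^{1/\alpha-1})$. For $\alpha=1/2$, a machine that halts at once satisfies the same estimate. Hence $\log\rho(m)=\Theta(m^\alpha)$.

2. The machine computes $h=\lceil i/(1+\log^*i)\rceil$ in $i^{O(1)}$ steps, and then doubles a counter $h$ times. Thus $t(i)=2^{\Theta(h)}$ and $\log\rho(m)=\Theta(\log m\,\log^*m)$. At $m=\Theta(\log L)$, the depth is $\Theta(\log^*L)$.

3. The machine doubles a counter $i$ times. Thus $t(i)=2^{\Theta(i)}$ and $\log\rho(m)=\Theta(\log m)$, so the depth is constant.

**Limit groups.** In all three cases $\rho$ is unbounded. The words of Lemma 6.1(2) form an $(A_5,N-1)$-code for any $\gamma\le3/4$, because appending $u_{h^{-1}}$ separates a product with value $h$ from a product with any other value. So $N_{A_5}$ is unbounded, and Proposition 5.4 applies. ∎

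### A.10 Proof of Theorem 6.3: Shallow Simulation Is Undecidable

It is undecidable whether a given rational PFA $\mathcal B$ accepts some word with probability greater than $1/2$ [8; 22, Theorem 1]. Add a separator letter $\diamond$, and define
$$p(u_1\diamond\cdots u_k\diamond)=\prod_{i=1}^k2P_{\mathcal B}(u_i).$$
Set $p=0$ on all other words, and let $q$ be the constant function $1$. These weight functions are computable from $\mathcal B$. Apply Lemma 6.1 to them.

If $\mathcal B$ accepts no word with probability greater than $1/2$, then $\rho\equiv1$. Part 1 of the lemma gives shallow simulators for every fixed error.

Otherwise, repeating such a word gives $\rho(m)=2^{\Omega(m)}$. Part 2 reduces the identity problem for products of $L^{\Omega(1)}$ elements of $A_5$ to $1/4$-simulation, which is therefore $\mathsf{NC}^1$-hard [2]. Part 3 gives the depth lower bound $\Omega(\log L/\log\log L)$.

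An algorithm that distinguished the two cases would decide the question about $\mathcal B$. ∎
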